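\documentclass[a4paper,10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{fullpage}

\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{cor}{Corollary}
\newtheorem*{prop}{Proposition}
\newtheorem*{question}{Question}

\newcommand{\eps}{\varepsilon}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand*\lon{\mskip1mu{:}\mskip1mu}

\title{Conditional and unconditional information inequalities:\\
independence constraints alone are never essential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that a linear information inequality valid under a list of
unconditional independence constraints always follows from an unconditional
inequality, with an explicit Lagrange multiplier. The variables have finite
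ranges, their number is arbitrary, and the constraints may overlap in any way.
The statement becomes false if a single functional dependence is allowed among
the constraints.
\end{abstract}

\section{Introduction}

Each of the three lists of constraints
\begin{align}
 I(A\lon B|C) &= I(A\lon B)=0, \label{c1}\\
 I(A\lon B|C) &= I(B\lon D|C)=0, \label{c2}\\
 I(A\lon B|C) &= H(C|AB)=0 \label{c3}
\end{align}
implies Ingleton's inequality~\cite{ZY97,Matus99,condineq}:
\begin{equation}\label{ing}
 I(C\lon D) \le I(C\lon D|A)+I(C\lon D|B)+I(A\lon B).
\end{equation}
Throughout the paper random variables take finitely many values, $H$ and $I$
denote Shannon entropy and mutual information, and logarithms are binary. The
three implications are \emph{essentially conditional}: if we drop the
constraints and add any fixed multiple of the constrained quantities to the
right-hand side of~\eqref{ing}, the resulting inequality is
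false~\cite{condineq}. For \eqref{c1} and~\eqref{c3}, Kaced and Romashchenko
showed this with a line and a parabola over a finite field~\cite{example}.

All three lists contain a conditional independence. Such a constraint is made of
two simpler ones: $I(A\lon B|C)=0$ holds if and only if one can adjoin a
variable $W$ with
$$ I(W\lon BC)=0 \quad\text{and}\quad H(A|CW)=0 $$
(take for $W$ a random function from the range of $C$ to the range of $A$).
Functional dependences alone can easily be replaced by Lagrange multipliers, see
Section~\ref{s:example}. This leaves the other ingredient.

\begin{question}
Can an inequality be essentially conditional when all its constraints are
unconditional independences?
\end{question}

We show that it cannot. Let $X=(X_1,\dots,X_n)$, and write $X_S$ for the
subtuple indexed by $S\subseteq\{1,\dots,n\}$. Fix any list $\Sigma$ of pairs
$(P,Q)$ of disjoint non-empty sets of indices, and put
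$$ \delta(X)=\max_{(P,Q)\in\Sigma} I(X_P\lon X_Q). $$
We say that $X$ \emph{satisfies} $\Sigma$ if $\delta(X)=0$.

\begin{theo}\label{t:lagrange}
Suppose that $\sum_S c_S H(X_S)\ge0$ for all tuples $X$ that satisfy $\Sigma$.
Then all tuples $X$ obey
$$
 \sum_S c_S H(X_S)+\kappa\,\delta(X)\ge 0,
 \qquad\text{where}\quad \kappa=\sum_{S:\ c_S<0}|S|\cdot|c_S|.
$$
\end{theo}

Bounding the maximum by the sum gives an unconditional linear inequality. Its
multiplier depends neither on $\Sigma$ nor on the ranges of the variables. The
theorem holds because approximate independences can be made exact, all at once,
at a linear cost.

\begin{theo}\label{t:repair}
For every tuple $X$ and every $\eps>0$ there are a tuple $Y$ satisfying $\Sigma$
and an integer $M\ge1$ such that, for all $S$,
$$ H(X_S)-|S|\,\delta(X)-\eps\ \le\ \frac{H(Y_S)}{M}\ \le\ H(X_S)+\eps. $$
\end{theo}

A vector is \emph{entropic} if it equals $(H(X_S))_S$ for some $X$. Limits of
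such vectors are \emph{asymptotically entropic}; they form a convex
cone~\cite{ZY97}. Let $\mathcal F$ be the face of this cone on which the mutual
informations listed in $\Sigma$ vanish.

\begin{cor}
\textup{(a)} A linear inequality valid for all tuples satisfying $\Sigma$ is
valid on all of $\mathcal F$. It also holds for Kolmogorov complexity, up to
$\kappa\sum_{(P,Q)\in\Sigma}I(x_P\lon x_Q)$ and a logarithmic term.

\textup{(b)} If $h$ lies in the relative interior of $\mathcal F$, then $th$ is
entropic for all sufficiently large real $t$.
\end{cor}

The restriction on the constraints is necessary. By~\eqref{c1} we cannot allow
one conditional independence in the list, and by~\eqref{c2} we cannot condition
all constraints on a common variable. Nor can we allow one functional
dependence:

\begin{prop}
The constraints $I(A\lon B)=I(W\lon BC)=H(A|CW)=0$ imply~\eqref{ing}, and this
implication is essentially conditional.
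\end{prop}

\section{Construction}\label{s:construction}

For a distribution $p$ of a tuple we write $p_S$ for its marginal on $S$ and
$H_p(S)$ for the entropy of this marginal. Inequalities between measures are
meant pointwise.

\paragraph{Blocks.}
A pair $(P,Q)\in\Sigma$ \emph{cuts} a set $T$ if $T\subseteq P\cup Q$ and $T$
meets both $P$ and $Q$. A non-empty set is \emph{connected} if no pair cuts it.
Singletons are connected, and so is the union of two intersecting connected
sets. Hence the maximal connected subsets of $T$ form a partition of $T$. We
call them the \emph{blocks} of $T$; in this section and the next, the letter $C$
denotes a block. If $S\subseteq T$, the blocks of $S$ are the blocks of the sets
$S\cap C$, where $C$ runs over the blocks of $T$. If $(P,Q)$ cuts $T$, the
blocks of $T$ are those of $T\cap P$ together with those of $T\cap Q$. Induction
on the number of blocks therefore gives
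\begin{equation}\label{total}
 \sum_{C\text{ block of }T}H(X_C)-H(X_T)\le (n-1)\,\delta(X).
\end{equation}
Define
$$
 p_T^\times=\bigotimes_{C\text{ block of }T}p_C,
 \qquad
 R(p)=\max_T\ \max_{x:\ p_T(x)>0}\ \frac{p_T(x)}{p_T^\times(x)}\ \ge 1.
$$
Call $T$ \emph{split} in $p$ if $p_T=p_T^\times$. Connected sets are always
split, and $p$ satisfies $\Sigma$ exactly when all sets are split.

We shall use the following three facts without further mention.
\begin{itemize}
\item In the \emph{product} of two independent tuples, the $i$-th variable is
the pair of the two $i$-th variables. A set split in both factors is split in
the product, and $R$ is submultiplicative.

\item A \emph{local operation} processes every variable separately, possibly
with independent private randomness. Split sets stay split, and $R$ does not
increase.

\item A tuple indexed only by $T$ is regarded as an $n$-tuple with constants
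outside $T$. Suppose that all proper subsets of $T$ are split in its
distribution $z$. Then every $S\not\supseteq T$ is split, and
$R(z)=\max z_T/z_T^\times$. Indeed, either $T$ lies in one block of $S$, and
then $S$ is split, or every block of $S$ meets $T$ in a proper subset, and then
$z_S^\times=z_{S\cap T}^\times$.
\end{itemize}

The construction has two parts. The first makes $\log R$ negligible, and the
whole loss $|S|\,\delta(X)$ occurs there. The second splits the sets one at a
time.

\begin{lemma}\label{l:shuffle}
For every $X$ and $\eps>0$ there are a distribution $p$ and an integer $M\ge1$
such that $\log R(p)\le\eps M$ and, for all $S$,
$$ H(X_S)-|S|\,\delta(X)-\eps\le H_p(S)/M\le H(X_S)+\eps. $$
\end{lemma}

\begin{lemma}\label{l:step}
Suppose that $T$ is not split in $p$, but all its proper subsets are. For every
$\eps>0$ there are a distribution $p'$ and an integer $M\ge1$ such that
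\begin{itemize}
\item[\textup{(i)}] $T$ is split in $p'$, and so is every $S\not\supseteq T$
that is split in $p$;
\item[\textup{(ii)}] $(\log R(p'))/M\le\log R(p)+\eps$;
\item[\textup{(iii)}] $|H_{p'}(S)/M-H_p(S)|\le 4n\log R(p)+\eps$ for all $S$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:shuffle}]
Let $U$ be uniformly distributed on the sequences of length $m$ that have a
given joint type (empirical distribution), and let this type tend to the
distribution of $X$. Every marginal of $U$ is uniform on its support, and
$H(U_S)=mH(X_S)+o(m)$, see~\cite{Chan}. Put $r=\lceil2^{\delta(U)}\rceil$, so
that $\log r\le m\,\delta(X)+o(m)$. Take independent copies $U^1,\dots,U^r$, and
let $V_i$ be the \emph{multiset} $\{U_i^1,\dots,U_i^r\}$. An ordering of a
multiset is described by $r\log r$ bits, so
\begin{equation}\label{bags}
 rH(U_S)-|S|\,r\log r\le H(V_S)\le rH(U_S).
\end{equation}

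Fix $(P,Q)\in\Sigma$. Let $E$ be the support of $(U_P,U_Q)$ and
$\beta=2^{-I(U_P\lon U_Q)}\ge1/r$. On $E$ the joint distribution is $1/\beta$
times the product of the marginals. Let $W_1,\dots,W_r$ be $U_P^1,\dots,U_P^r$
in a uniformly random order. The density of the joint distribution of $(W_k)_k$
and $(U_Q^j)_j$ with respect to the product of its two marginals is
$$
 \frac{\#\{\text{permutations }\pi:\ (W_{\pi(j)},U_Q^j)\in E\text{ for all }j\}}
      {r!\,\beta^r}
 \le\frac{d_1\cdots d_r}{(r\beta/e)^r},
 \qquad d_j=\#\{k:(W_k,U_Q^j)\in E\}.
$$
The mean of $d_j$ is $1+(r-1)\beta\le2r\beta$. Now $V_P$ is a function of
$(W_k)_k$ and $V_Q$ is a function of $(U_Q^j)_j$. By Jensen's inequality,
$I(V_P\lon V_Q)\le r\log(2e)<3r$.

Finally, let $p$ be obtained from $V$ as $U$ was obtained from $X$, with a large
length $m'$. Its marginals are uniform on their supports, so $\log R(p)$ is the
maximum over $T$ of the left-hand side of~\eqref{total}, computed for $p$. This
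is at most $3nrm'$. With $M=rmm'$, the lemma follows from~\eqref{bags} when $m$,
and then $m'$, are large.
\end{proof}

Lemma~\ref{l:step} is proved in Section~\ref{s:step}. We first derive the
results of the introduction from it.

\begin{proof}[Proof of Theorem~\ref{t:repair}]
Start with the distribution given by Lemma~\ref{l:shuffle} for a small
parameter $\eps_1$. Go through the sets $T$ in order of non-decreasing size, and
apply Lemma~\ref{l:step} with parameter $\eps_1$ whenever $T$ is not split. No
earlier set contains $T$, so all earlier sets remain split. Normalize by the
product of all the factors $M$ obtained so far. By~(ii), the normalized value of
$\log R$ stays below $2^n\eps_1$. By~(iii), each of the fewer than $2^n$
applications moves the normalized entropies by at most $(4n2^n+1)\eps_1$. At the
end all sets are split.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lagrange}]
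Apply the assumed inequality to the tuple $Y$ of Theorem~\ref{t:repair} and
divide by $M$. Use the upper bound on $H(Y_S)$ if $c_S>0$ and the lower bound if
$c_S<0$, and let $\eps\to0$.
\end{proof}

\begin{proof}[Proof of the Corollary]
An unconditional linear inequality passes to limits, and it holds for Kolmogorov
complexity up to a logarithmic term~\cite{HRSV}. This gives~(a).

For~(b), let $\mathcal E\subseteq\mathcal F$ be the set of entropy vectors of
tuples satisfying $\Sigma$. It is closed under addition. By
Theorem~\ref{t:repair}, the convex cone it generates is dense in $\mathcal F$.
We work in the linear span of $\mathcal F$. Erasing every variable independently
with probability $s$ is a local operation. As $s$ varies, it joins any point of
$\mathcal E$ to $0$ by a curve in $\mathcal E$ that is smooth for $0<s<1$. Hence
we can choose a basis among the tangent vectors of these curves. By the inverse
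function theorem, the sum of the corresponding curves covers a ball. Adding this
ball to itself, we find balls of every radius in $\mathcal E$.

The point $h$ is interior to the cone generated by some
$e_1,\dots,e_k\in\mathcal E$. Take a ball in $\mathcal E$ with center $e_0$ and
radius larger than $\sum_{i\ge1}\|e_i\|$. For large $t$ we have
$th-e_0=\sum_{i\ge1}\alpha_ie_i$ with $\alpha_i\ge0$. Then $th$ is the sum of
$\sum_{i\ge1}\lfloor\alpha_i\rfloor e_i$ and a point of the ball, so
$th\in\mathcal E$.
\end{proof}

\paragraph{Informal explanations:}
For a single constraint $(P,Q)$ there is a short route. Take long sequences of a
fixed type, and permute the positions on the $P$ side by a permutation drawn at
random from a short list. This makes the two sides nearly independent. But when
constraints overlap, both sides of another constraint may be able to recognize
the permutation, and then they share information.

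We avoid this by using every permutation of the list a \emph{fixed} number of
times and letting the variables of $T$ forget the order of their samples.
Independence on $T$ requires these numbers to fluctuate. The fluctuations are
supplied by a small stock of extra samples, whose dependence is invisible to
anyone who misses a variable of $T$. One more obstacle remains: fixing the type
would spoil the sets that are already split. So the type must stay random, and
we have to hide the correlation between the types of different blocks. This is
the first and longest step below.

\section{Splitting one more set}\label{s:step}

Here we prove Lemma~\ref{l:step}. The set $T$ has $b\ge2$ blocks, and $C$ always
denotes one of them. Write $R=R(p)$. We choose a small $\eta>0$, then a small
$\gamma>0$, and then let $m\to\infty$. The terms $O(\cdot)$ and $o(\cdot)$ refer
to this limit.

A signed measure on a product of finite sets is \emph{pure} if its marginal on
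every proper subset of the coordinates, including the empty one, is zero. The
pure measures form the tensor product of the spaces of zero-sum vectors of the
individual coordinates. If all proper subsets of $T$ are split in a distribution
$y$, then $\Delta_y=y_T-y_T^\times$ is pure.

Let $Y$ be a tuple and let $Z$ be an independent tuple indexed by $T$. To
\emph{switch $Y$ to $Z$ at rate $\eta$} means to replace $Y_i$ by $Z_i$ with
probability $\eta$, independently for each $i\in T$. This is a product followed
by a local operation. Suppose that the proper subsets of $T$ are split in both
distributions $y$ and $z$. Then the resulting distribution $y'$ has
\begin{equation}\label{switch}
 \Delta_{y'}=(1-\eta)^{|T|}\Delta_y+\eta^{|T|}\Delta_z .
\end{equation}
To see this, expand both $y'_T$ and $y'^{\times}_T$ according to the set of
replaced variables. The two expansions agree in every term where this set is
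neither $\emptyset$ nor $T$.

\subsection*{Step 1: hiding the types}

Let $\mathcal X_i$ be the range of the $i$-th variable of $p$. We construct a
distribution $\mu$ in which the $i$-th variable takes values in
$\mathcal X_i^m\cup\{\bot\}$. A permutation of the $m$ positions acts on a block
by acting on all its variables simultaneously, fixing $\bot$. Let $\Sym$ denote
averaging over independent uniform permutations, one for each block. We shall
have:
\begin{itemize}
\item[(a)] every set split in $p$ is split in $\mu$, and $R(\mu)\le R^m$;
\item[(b)] $|H_\mu(S)-mH_p(S)|\le\eps m/2$ for all $S$;
\item[(c)] each $\mu_C$ is invariant under permutations, and
$\Sym\mu_T\le(1+o(1))\,\mu_T^\times$, uniformly at all points.
\end{itemize}

\paragraph{The first switch.}
Let $u_C$ be the uniform distribution on $\prod_{i\in C}\mathcal X_i$. Fix a
basis of the pure measures on this set, and identify such a measure $\theta$
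with its vector of coordinates. Fix $\sigma>0$ so that $u_C+\eta^{-|C|}\theta$
is strictly positive for all $\theta$ in the cube $\mathcal B_C$ of vectors with
coordinates in $[-\sigma,\sigma]$.

Put $k_0=\lceil\log^2m\rceil$. Convolve a fixed smooth probability density on
$[-\sigma/2,\sigma/2]$ with $k_0$ uniform densities on
$[-\sigma/(2k_0),\sigma/(2k_0)]$. The result is supported in $[-\sigma,\sigma]$.
For $k\le k_0$ its $k$-th derivative is $O((2k_0/\sigma)^k)$, since we can put
the derivatives on $k$ different uniform factors. Let $\rho_C$ be the product of
such densities over the coordinates of $\mathcal B_C$. Its partial derivatives
of order $k\le k_0$ obey the same bound.

Draw $\theta_C$ with density $\rho_C$, independently for each block. Given these
parameters, draw $m$ independent letters from
$\bigotimes_C(u_C+\eta^{-|C|}\theta_C)$. The resulting tuple of strings
satisfies $\Sigma$: its blocks are independent, and within a proper subset of a
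block all variables are independent. Take $m$ independent samples of $p$ and
switch them to these letters at rate $\eta$, independently at each position.
Call the resulting distribution $\hat p$.

By~\eqref{switch}, given the parameters, the $T$-parts of the letters of
$\hat p$ are independent and have the strictly positive distribution
$$
 \bigotimes_C(a_C+\theta_C)+\Delta,\qquad \Delta=(1-\eta)^{|T|}\Delta_p .
$$
Here $a_C$ is the marginal on $C$ for $\theta_C=0$. For $S\subsetneq C$, the
marginal $a_S$ of $a_C+\theta_C$ does not depend on $\theta_C$. For complex
$\zeta$ put
$$
 F(\zeta)=\Sym\int\Big(\bigotimes_C(a_C+\theta_C)+\zeta\Delta\Big)^{\otimes m}
 \prod_C\rho_C(\theta_C)\,d\theta_C=\sum_{k=0}^m\zeta^kF_k .
$$
Then $F_0=\hat p_T^\times$ and $\Sym\Delta_{\hat p}=\sum_{k\ge1}F_k$. We bound
the terms with small and large $k$ separately.

\paragraph{Small $k$.}
Since $\Delta$ is pure, it is a linear combination of tensor products of basis
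vectors, one from each block. Let $\Lambda$ be the sum of the absolute values of
the coefficients. Write $(m)_k=m(m-1)\cdots(m-k+1)$. Consider, on one block, a
tensor with $k$ basis vectors at given positions and $a_C+\theta$ at all other
positions. Its average over permutations is
$$ \frac1{(m)_k}\,\partial^k(a_C+\theta)^{\otimes m}, $$
where $\partial^k$ is the derivative in $\theta$ along these $k$ vectors.
Integration by parts moves $\partial^k$ onto $\rho_C$. Let $g_C$ be the average
of $(a_C+\theta)^{\otimes m}$ over uniform $\theta\in\mathcal B_C$. For
$1\le k\le k_0$ we obtain
$$
 |F_k|\le O(1)\cdot\binom mk\,\frac{\Lambda^k\,(2k_0/\sigma)^{kb}}{((m)_k)^{b}}
 \ \bigotimes_Cg_C .
$$
We have $b\ge2$, $\binom mk\le(m)_k$ and $(m)_k\ge(m/2)^k$. Therefore
\begin{equation}\label{small}
 \sum_{k=1}^{k_0}|F_k|\le O(k_0^b/m)\ \bigotimes_Cg_C .
\end{equation}

\paragraph{Large $k$.}
For a type $\tau$ of length $m$ on $\prod_{i\in C}\mathcal X_i$, let $[\tau]$ be
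the set of sequences of this type, and let $\tau_S$ be its marginal on $S$. Put
$$ v_C(\tau)=\min_{S\subsetneq C}a_S^{\otimes m}([\tau_S]), $$
where $S=\emptyset$ contributes the value $1$. We claim that there is
$\lambda\in(0,1)$, independent of $m$, such that for all types $\tau^C$
\begin{equation}\label{cap}
 \Big|F(\zeta)\Big(\prod_C[\tau^C]\Big)\Big|\le\prod_Cv_C(\tau^C)
 \qquad\text{whenever }|\zeta|\le1/\lambda .
\end{equation}

Choose a minimizing set $S_C\subsetneq C$ in each block, and let $S$ be the
union of these sets. Fix the parameters $\theta_C$ and a value $x$ of one letter
on $S$. View the slice of $\bigotimes_C(a_C+\theta_C)+\zeta\Delta$ at $x$ as a
matrix. Its rows are indexed by the remaining variables of the first block, and
its columns by the remaining variables of the other blocks. Both groups of
variables are non-empty and $\Delta$ is pure, so this matrix has the form
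$$ \prod_Ca_{S_C}(x_{S_C})\cdot(\alpha\beta^{\mathsf T}+\zeta\Gamma), $$
where $\alpha$ and $\beta$ are probability vectors and $\Gamma$ has zero row and
column sums. The matrix $\alpha\beta^{\mathsf T}+\Gamma$ is a strictly positive
distribution. Hence its maximal correlation, which is the operator norm of
$\tilde\Gamma=(\Gamma_{ij}/\sqrt{\alpha_i\beta_j})$, is less than $1$. By
compactness, this norm is at most some $\lambda<1$ for all $S$, $x$ and
$\theta_C$. Since $\tilde\Gamma\sqrt\beta=0$ and
$\sqrt\alpha^{\mathsf T}\tilde\Gamma=0$, the matrix
$\sqrt\alpha\sqrt\beta^{\mathsf T}+\zeta\tilde\Gamma$ has norm $1$ for
$|\zeta|\le1/\lambda$. So does any tensor product of $m$ such matrices.
Consequently, a tensor product of $m$ matrices
$\alpha\beta^{\mathsf T}+\zeta\Gamma$ gives every combinatorial rectangle a mass
of modulus at most $1$.

Once all $m$ letters on $S$ are fixed, the set $\prod_C[\tau^C]$ becomes such a
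rectangle. Sum over the sequences in $\prod_C[\tau^C_{S_C}]$ and integrate over
the parameters. This proves~\eqref{cap}, because $\Sym$ does not change the mass
of $\prod_C[\tau^C]$.

Let $\omega_C$ be the measure that spreads the mass $v_C(\tau)$ uniformly over
each $[\tau]$. The measure $F_k$ is uniform on each set $\prod_C[\tau^C]$, so
\eqref{cap} and Cauchy's estimate give
\begin{equation}\label{large}
 |F_k|\le\lambda^k\bigotimes_C\omega_C .
\end{equation}

\paragraph{The second switch.}
Let $t=m^{O(1)}$ bound the number of types of each block. For $S\subsetneq C$,
the marginal of $\omega_C$ on $S$ is at most $t\,a_S^{\otimes m}$, and that of
$g_C$ equals $a_S^{\otimes m}$. Put $\nu_C=(g_C+\omega_C/t)/2$. Its marginals
satisfy $\nu_S\le a_S^{\otimes m}$ for $S\subsetneq C$. As
$\lambda^{k_0}t^b\to0$, the bounds \eqref{small} and~\eqref{large} give
\begin{equation}\label{envelope}
 |\Sym\Delta_{\hat p}|\le o(1)\ \bigotimes_C\nu_C .
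\end{equation}

Define a distribution $z_C$ on $\prod_{i\in C}(\mathcal X_i^m\cup\{\bot\})$ as
follows. On the part where the variables different from $\bot$ are exactly those
in $S\subseteq C$, it equals
$$ 2^{-|C|}\big(a_S^{\otimes m}+(-1)^{|C\setminus S|}\nu_S\big). $$
This is non-negative and invariant under permutations. The first summands
together describe $a_C^{\otimes m}$ with each variable erased independently with
probability $1/2$. The second summands together form a pure measure. Now $a_C$
comes from $p_C$ by a local operation, so all subsets of $C$ are split in $a_C$,
and hence in $z_C$. Thus $\bigotimes_Cz_C$ satisfies $\Sigma$.

Let $\mu$ be the result of switching $\hat p$ to $\bigotimes_Cz_C$ at rate
$\eta$, where a switch now replaces a whole string. Both auxiliary tuples
satisfy $\Sigma$, which gives~(a). Compared with the original $m$ samples of
$p$, each letter of each variable has been changed with probability at most
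$2\eta$ (read $\bot$ as a string of blanks). Fano's inequality, applied letter
by letter, gives~(b) if $\eta$ is small; this choice of $\eta$ does not depend
on $m$. Finally, $\mu_C$ is invariant under permutations,
$\mu_C\ge(\eta/2)^{|C|}\nu_C$, and $\Delta_\mu=(1-\eta)^{|T|}\Delta_{\hat p}$
by~\eqref{switch}. So (c) follows from~\eqref{envelope}.

\subsection*{Step 2: covering the product}

Choose a constant $c$, depending only on the ranges $\mathcal X_i$, such that
the product of the ranges of $\mu$ has at most $2^{cm}$ points. Put
$L=\lceil m^2R^{2m}\rceil$. For $j=1,\dots,L$, choose independently a uniform
permutation for each block, and let $\mu^{(j)}$ be the image of $\mu$ under
these permutations. The variables outside $T$ are left alone. This is a local
bijection, so $\mu^{(j)}$ has the same entropies, split sets and value of $R$ as
$\mu$. It also has the same marginals on the blocks. Hence $\mu^{(j)}_T$ and
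$\mu_T^\times$ agree on all proper subsets of $T$.

Fix a point $x$ with $\mu_T^\times(x)>0$. The ratios
$\mu_T^{(j)}(x)/\mu_T^\times(x)$ are independent and lie in $[0,R^m]$. By~(c),
their mean is at most $1+\gamma/2$ for large $m$. By Hoeffding's inequality,
their average exceeds $1+\gamma$ with probability at most
$\exp(-\gamma^2m^2/2)$. There are at most $2^{cm}$ points, so we can fix
permutations for which this happens at none of them. Then
\begin{equation}\label{cover}
 \mu_T^\times=w\sum_{j=1}^L\mu_T^{(j)}+w_0\,\mu_T^{(0)},
 \qquad w=\frac1{(1+\gamma)L},\quad w_0=\frac\gamma{1+\gamma},
\end{equation}
for some probability distribution $\mu_T^{(0)}\le\mu_T^\times/w_0$. This
distribution also agrees with $\mu_T^\times$ on all proper subsets of $T$.

\subsection*{Step 3: forgetting the order}

Put $r=L^2$ and $s=\lfloor(1-\gamma)rw\rfloor$. For large $m$ we have
$0\le r-sL\le3\gamma r$. Draw $r$ independent labels from $\{0,1,\dots,L\}$ with
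probabilities $w_0,w,\dots,w$. Let $G$ be the event that each of $1,\dots,L$
occurs at least $s$ times. By Chernoff's bound,
$\Pr[G]\ge1-L\exp(-\gamma^2rw/2)\ge1/(1+\gamma)$ for large $m$. Define a tuple
$Y$, with distribution $y$, as follows.
\begin{itemize}
\item Draw $s$ independent samples from each of $\mu^{(1)},\dots,\mu^{(L)}$.
These are the \emph{main} samples.

\item Independently, draw $r$ labels conditioned on $G$, and discard the first
$s$ occurrences of each of $1,\dots,L$. For each remaining label $j$ draw a
sample from $\mu_T^{(j)}$. These $r-sL$ \emph{extra} samples are indexed by $T$
only.

\item For $i\notin T$, let $Y_i$ be the list of its $sL$ main values. For
$i\in T$, let $Y_i$ be the multiset of all its $r$ values.
\end{itemize}

Whatever the labels are, the extra samples agree with
$(\mu_T^\times)^{\otimes(r-sL)}$ on every proper subset of $T$. So these subsets
are split in the tuple of extra samples. As $Y$ arises from a product by a local
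operation, every $S\not\supseteq T$ that is split in $p$ is split in $y$. For
the same reason,
\begin{equation}\label{ratio}
 R(y)\le\max(R^m,1/w_0)^r .
\end{equation}
The orderings of the multisets are described by at most $nr\log r$ bits, so
\begin{equation}\label{entropy}
 |H_y(S)-rH_\mu(S)|\le3\gamma c\,rm+nr\log r .
\end{equation}

Now consider a second experiment. Draw $r$ labels without conditioning, draw a
sample from $\mu_T^{(j)}$ for each label $j$, and form the multisets.
By~\eqref{cover}, these $r$ samples are independent with distribution
$\mu_T^\times$. So the multisets of different blocks are independent. On each
block they are distributed as in $Y$, since the marginal of a sample on a block
does not depend on its label. Thus the outcome of this experiment has
distribution $y_T^\times$. Conditioned on $G$, it has distribution $y_T$.
Therefore
$$ y_T\le y_T^\times/\Pr[G]\le(1+\gamma)\,y_T^\times . $$

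\subsection*{Step 4: exact cancellation}

By the last inequality,
$$ z=\frac{(1+\gamma)\,y_T^\times-y_T}{\gamma} $$
is a probability distribution indexed by $T$. It agrees with $y$ on the proper
subsets of $T$. Moreover, $\Delta_z=-\Delta_y/\gamma$ and
$R(z)\le(1+\gamma)/\gamma$. Let $p'$ be the result of switching $y$ to $z$ at
the rate $\eta'$ defined by
$$ (\eta')^{|T|}=\gamma\,(1-\eta')^{|T|}. $$
Then $\Delta_{p'}=0$ by~\eqref{switch}, and (i) follows.

Put $M=rm$. The bound $R(p')\le R(y)R(z)$ and~\eqref{ratio} give~(ii) for large
$m$. The last switch changes the tuple with probability at most
$n\eta'\le n\gamma^{1/n}$. By Fano's inequality, it changes each entropy by at
most $1+n\gamma^{1/n}cM$. Together with~(b) and~\eqref{entropy}, this gives
$$
 \Big|\frac{H_{p'}(S)}M-H_p(S)\Big|
 \le\frac\eps2+3\gamma c+n\gamma^{1/n}c+\frac{n\log r}m+\frac1M .
$$
Since $\log r=4m\log R+O(\log m)$, we obtain~(iii) for small $\gamma$ and large
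$m$. Lemma~\ref{l:step} is proved. \qed

\section{Example}\label{s:example}

We first recall why functional dependences alone cause no trouble. Suppose that
the constraints are $H(X_i|X_S)=0$ for certain pairs $(i,S)$ with
$S\ne\emptyset$. Take $m$ independent copies of an arbitrary tuple. For each
constraint, encode the copies of $X_i$ by an optimal code conditional on the
copies of $X_S$, and append all the codewords to every variable. The constraints
now hold exactly, and each entropy has grown by at most
$m\sum H(X_i|X_S)+o(m)$. Lagrange multipliers follow as in
Theorem~\ref{t:lagrange}. (Conditional descriptions are used in a similar way
in~\cite{Kaced}.)

So each of the two kinds of constraints is harmless by itself. The configuration
of~\cite{example}, with one variable added, shows that their combination is not.

\begin{proof}[Proof of the Proposition]
The constraints give $I(A\lon B|C)\le H(A|CW)+I(W\lon B|C)=0$. Hence
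\eqref{c1} holds, and \eqref{ing} follows by~\cite{ZY97}. For the second claim,
let $q$ be an odd prime and work in the plane $\mathbb F_q^2$:
\begin{itemize}
\item $(A,B)$ is a uniform pair of points with different abscissas, and $W$ is
the abscissa of $A$;
\item $C$ is the line through $A$ and $B$;
\item $D$ is uniform among the $q-1$ graphs of polynomials of degree exactly two
that pass through $A$ and $B$.
\end{itemize}
Put $\xi=\log\frac q{q-1}$. Clearly $H(A|CW)=0$. Knowing $B$, or $B$ and $C$,
excludes one abscissa for $A$, so $I(A\lon B)=I(W\lon BC)=\xi$. Given $A$, the
line is uniform among $q$ lines; given $A$ and $D$, among $q-1$. Hence
$I(C\lon D|A)=\xi$, and likewise $I(C\lon D|B)=\xi$. Of the $q^2$ equally likely
lines, $q(q-1)/2$ remain once $D$ is known, so $I(C\lon D)=1+\xi$. A version
of~\eqref{ing} with multiplier $\kappa$ would thus give
$1+\xi\le3\xi+2\kappa\xi$, which fails for large $q$.
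\end{proof}

\section{Historical comments and motivation}

The first information inequality not implied by those of Shannon was conditional:
Zhang and Yeung~\cite{ZY97} proved that \eqref{c1} implies~\eqref{ing}.
Makarychev, Makarychev, Romashchenko and Vereshchagin~\cite{MMRV} asked whether
such inequalities always come from unconditional ones. Kaced and Romashchenko
found counterexamples~\cite{condineq,example}. They also showed that the
implications from \eqref{c1} and~\eqref{c3} fail for asymptotically entropic
vectors~\cite{KR13}. Studen\'y~\cite{Studeny} and Boege~\cite{Boege} then listed
all minimal sets of conditional independences on four variables that
imply~\eqref{ing}, and determined which of these implications are essentially
conditional. Error terms for some of them were obtained
in~\cite{KR13,MR,Csirmaz}. Every essentially conditional inequality in these
papers has a constraint that is not an unconditional independence.
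Theorem~\ref{t:lagrange} shows that this is unavoidable, for any number of
variables.

The closest positive results that we know concern conclusions of the form
``a conditional mutual information vanishes''. Kenig and Suciu~\cite{KS} found
multipliers for them when the constraints are functional dependences and
saturated conditional independences. Kenig~\cite{Kenig} did so for unconditional
independences. These proofs stay within Shannon's inequalities. In
Theorem~\ref{t:lagrange} the conclusion is an arbitrary linear inequality, and
nothing is assumed about how it was proved. Part~(b) of the Corollary carries
over to the faces $\mathcal F$, up to scaling, the theorem of
Mat\'u\v{s}~\cite{Matus07} that interior points of the whole cone are entropic.

Several of our tools are borrowed. Covering by random permutations goes back to
Ahlswede~\cite{Ahlswede}, and the behavior of maximal correlation under products
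to Witsenhausen~\cite{Wits}. The densities $\rho_C$ are the classical cutoff
functions of~\cite[Section~1.3]{Hormander}. Connected sets and
inclusion--exclusion are standard in the algebraic study of independence
models~\cite{BPS}. Forgetting the order in Lemma~\ref{l:shuffle} plays the part
that a generic hyperplane plays in the Dilworth truncation of a family of
subspaces~\cite{Lovasz}.

Our method does not reach conditional independence. We do not know whether a
single constraint $I(A\lon B|C)=0$, in the presence of further variables, can
give an essentially conditional inequality. Nor do we settle the question
of~\cite{KR13} whether \eqref{c2} implies~\eqref{ing} for asymptotically
entropic vectors.

\end{document}
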